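# A Short Regret Analysis of Dynamic Pricing with Random Price Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nambiar, Simchi-Levi and Wang bound the regret of their Random Price Shock (RPS) algorithm against the best linear demand model by $O((1+m)\sqrt N/\lambda_{\min}(M))$. Here $N$ is the horizon, $m$ is the number of features, and $M$ is their second moment matrix. We give a short proof that uses only the definition of least squares and variances of sums. As in the original proof, features are bounded and i.i.d., parameters and prices are bounded, revenue is evaluated at mean demand, and every price range contains the optimal price and has room for a shock. We obtain the stronger bound $O((1+m)\sqrt N)$. The same proof covers ranges of arbitrary width, with an explicit term for missed shocks. Two examples show that the $\sqrt N$ bound can fail if missed shocks are ignored or if revenue is evaluated at realized demand.

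**Keywords:** revenue management; pricing; endogeneity; misspecification; constrained least squares.

## 1 Introduction

A seller who learns demand from her own sales records faces the difficulty that her prices may be correlated with the errors of her demand model. The RPS algorithm of Nambiar, Simchi-Levi and Wang [NSW16] deals with this by perturbing each price at random. It estimates the price coefficient from the perturbations, and then fits the feature coefficients by constrained least squares. The main result of [NSW16] is its Theorem 2, which contains its Theorem 1. It gives regret $O((1+m)\sqrt N/\lambda_{\min}(M))$ even when demand is nonlinear in the features.

The original proof inverts the sample second moment matrix. It controls the inverse with the matrix Bernstein inequality and Weyl's inequality, and treats separately the event that this control fails. This work shows that, after $n$ periods, the noise in the second regression contributes $O(1/n)$ to the squared error.

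Such precision is unnecessary, because the shocks already cost order $1/\sqrt n$ per period. An error of order $1/\sqrt n$ follows from the fact that the estimate fits the data at least as well as the target parameter does. The purpose of this paper is to prove the theorem along this route.

### 1.1 Literature Review

The model and the algorithm are from [NSW16], whose journal version is [NSW19]. Our references to numbered statements, and our examples in Section 4, concern the 2016 manuscript. We keep two of its ideas and prove both again: the orthogonality behind its Proposition 1, and the variance calculation in its Lemma 3.

Our treatment of the second regression comes from statistics. Least squares under an $\ell_1$ constraint is known to predict well without eigenvalue conditions; see [GR04]. The closest argument is Chatterjee's [Cha13], for a correctly specified model with independent Gaussian noise. It bounds the in-sample error, and then compares sample and population moments entry by entry. Step 2 of our proof adapts it to a misspecified model whose responses depend on adaptive prices and an estimated price coefficient.

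Several pricing papers obtain related guarantees for other algorithms. [KZ14] proves an $\Omega(\sqrt N)$ lower bound without features. [WZ20] analyzes randomly perturbed greedy prices through the smallest eigenvalue of the design matrix. For correctly specified models with sub-Gaussian noise, [WTL21] removes the eigenvalue from the regret bound, and [CDFW24] removes the dimension for long horizons. Both bounds carry logarithmic factors in $N$. [BSW22] learns the nonlinear part of demand under smoothness assumptions. We are not aware of an earlier proof of the RPS bound by the route taken here.

### 1.2 Overview of Contributions

Section 3 states the regret bound, and Appendix A.1 proves it in four steps. The proof treats linear and nonlinear demand together. It uses no matrix inverse, eigenvalue estimate or concentration inequality, and it quotes no result from another paper.

The proof in [NSW16] adopts two conventions that do not appear in the statement of the theorem. It computes revenue at mean demand, and it discards periods whose price range is too narrow for a shock. Under these conventions we recover the whole theorem, with a constant depending on the same parameters and without the factor $1/\lambda_{\min}(M)$.

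Our bound also accounts for narrow periods. Section 4 deduces $O(\sqrt N)$ regret when the widths of the ranges are bounded away from zero or are i.i.d., with constants that depend on the widths. It then shows that dropping either convention without any replacement makes the theorem false, so we do not claim that unrestricted reading.

**Notations**

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. For a vector, $\|\cdot\|_1$ is the sum of the absolute values of its entries. The point of a closed interval $J$ nearest to $t$ is $\mathrm{Proj}(t,J)$.

## 2 Model

In period $i=1,\dots,N$, the seller sees a feature vector $x_i\in[-1,1]^m$ and a price range $[\underline p_i,\bar p_i]$. She chooses a price $p_i$ in this range and observes the demand
$$d_i=bp_i+f(x_i)+\epsilon_i .$$
The function $f$ and the coefficient $b\in B=[-\bar b,-\underline b]$ are unknown, and $\underline b>0$. The pairs $(x_i,\epsilon_i)$ are independent across periods, with $\mathrm E[\epsilon_i\mid x_i]=0$ and $\mathrm E[\epsilon_i^2]\le\sigma^2$. The features are identically distributed, and $x_i$ is independent of everything that happens before period $i$.

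The range may be correlated with $x_i$ and $\epsilon_i$ in any way. Its prices satisfy $|p|\le p_{\max}$, and it contains the optimal price $\tilde p_i=-f(x_i)/(2b)$.

Put $z_i=(1,x_i^T)^T$ and $M=\mathrm E[z_iz_i^T]$. The best linear model has a coefficient vector $\theta=(a,c^T)^T$ minimizing $\mathrm E[(f(x_i)-\theta^Tz_i)^2]$, so that
$$\mathrm E\big[(f(x_i)-\theta^Tz_i)\,z_i\big]=0. \tag{1}$$
The seller knows that $\theta$ lies in $\Theta=\{(\alpha,\gamma^T)^T:|\alpha|\le\bar a,\ \|\gamma\|_1\le\bar c\}$. In [NSW16] the matrix $M$ is also assumed positive definite, which we do not need.

### 2.1 Benchmark and Regret

The benchmark charges $p_i^*=-\theta^Tz_i/(2b)$, the optimal price for the best linear model. Let $r_i(p)=p\,(bp+f(x_i))$ be the revenue at mean demand, and define
$$\mathrm{Regret}(N)=\sum_{i=1}^N\mathrm E\big[r_i(p_i^*)-r_i(p_i)\big]. \tag{2}$$

This is the quantity computed in [NSW16, Eq (9) and Appendix A.3], although the definition there is written with the noisy demand. The regret in realized revenue equals
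$$\mathrm{Regret}(N)-\sum_{i=1}^N\mathrm E[p_i\epsilon_i]. \tag{3}$$
An upper bound on (2) therefore also bounds (3) whenever prices and noise are uncorrelated or positively correlated.

## 3 Random Price Shock Algorithm

Let $\delta_i=i^{-1/4}$. Call period $i$ *wide* if $\bar p_i-\underline p_i\ge2\delta_i$, and *narrow* otherwise. Let $s_i$ be a uniform random sign, independent of the past and of $(x_i,\epsilon_i,\underline p_i,\bar p_i)$.

**Algorithm 1** (RPS, [NSW16]). Start from any $\hat b_1\in B$ and $\hat\theta_1\in\Theta$. In period $i$:

1. Compute the greedy price $g_i=-\hat\theta_i^Tz_i/(2\hat b_i)$.
2. If the period is wide, put $p_{g,i}=\mathrm{Proj}(g_i,[\underline p_i+\delta_i,\bar p_i-\delta_i])$ and $\Delta p_i=s_i\delta_i$. If it is narrow, let $p_{g,i}$ be any admissible price and put $\Delta p_i=0$.
3. Charge $p_i=p_{g,i}+\Delta p_i$, observe $d_i$, and update
$$\hat b_{i+1}=\mathrm{Proj}\left(\frac{\sum_{j\le i}\Delta p_j\,d_j}{\sum_{j\le i}\Delta p_j^2},\,B\right),\qquad 
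\hat\theta_{i+1}\in\arg\min_{\theta'\in\Theta}\sum_{j\le i}\big(d_j-\hat b_{i+1}p_j-\theta'^Tz_j\big)^2 .$$

Until the first shock occurs, we keep $\hat b_{i+1}=\hat b_1$. Free choices may follow any measurable rule based on what the seller has observed.

### 3.1 Theoretical Analysis for Quasi-Linear Demand

Let $W_n$ be the number of wide periods among the first $n$.

**Theorem 1.** *In the model of Section 2, there is a constant $K$, depending only on $\bar a,\underline b,\bar b,\bar c,\sigma$ and $p_{\max}$, such that for every $\kappa\in(0,1]$ the regret (2) of Algorithm 1 satisfies*
$$\mathrm{Regret}(N)\le K\left((m+\kappa^{-2})\sqrt N+\sum_{n=1}^{N-1}\Pr(W_n<\kappa n)\right).$$
*In particular, if every period is wide, then $\mathrm{Regret}(N)\le K(1+m)\sqrt N$.*

The proof reduces the regret of each period to the errors of the two regressions. A deterministic inequality bounds the second error by the first, plus the deviations of some sample means from their expectations. What remains is to compute variances. The details are in Appendix A.1.

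**Comparison with the upper bound in [NSW16]** Since $M_{11}=1$, we have $\lambda_{\min}(M)\le1$. For positive definite $M$, the last bound of Theorem 1 thus implies
$$\mathrm{Regret}(N)\le K\,\frac{1+m}{\lambda_{\min}(M)}\sqrt N ,$$
which is Theorem 2 of [NSW16]. Taking $f$ affine gives its Theorem 1.

## 4 Extension: General Price Ranges

### 4.1 Ranges with Narrow Periods

The sum in Theorem 1 is small under either of two natural conditions.

**Corollary 2.** *Consider Algorithm 1 in the model of Section 2.*

*(a) If every range has width at least $w>0$, then $\mathrm{Regret}(N)\le K\big((m+4)\sqrt N+32/w^4\big)$.*

*(b) If the widths are i.i.d., then $\mathrm{Regret}(N)=O((1+m)\sqrt N)$, with a constant that also depends on their distribution.*

### 4.2 Limits of the Regret Bound

A narrow period costs little revenue, but it contributes nothing to the estimate of $b$. Removing such periods therefore loses generality.

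**Proposition 1.** *There is an instance of the model with $m=0$ in which Algorithm 1 has regret $\Omega(N^{2/3})$, in the sense of both (2) and (3).*

The distinction between (2) and (3) also matters, because a range that is correlated with the noise can push the price up exactly when demand is low.

**Proposition 2.** *There is an instance with $m=0$ and every period wide in which the realized regret (3) of Algorithm 1 is at least $N^{3/4}$.*

## 5 Conclusion

When every range has room for a shock, the mean-demand regret of RPS is $O((1+m)\sqrt N)$, and second moments suffice to prove it. The $\ell_1$ constraint already present in the algorithm takes the place of the eigenvalue assumption. A natural further question is whether a different shock rule attains $\sqrt N$ regret with no condition on the widths of the ranges.

## A Appendix: Proofs for Theoretical Analysis

We abbreviate $P=p_{\max}$, $R=\bar a+\bar c$ and $L=3\bar bP+\sigma$. We will use $\sum_{j\le n}j^{-1/2}\le2\sqrt n$.

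### A.1 Proof of Theorem 1

*Proof.* Completing the square in $r_i$ shows that the regret of period $i$ is
$$\rho_i=|b|\;\mathrm E\big[(p_i-\tilde p_i)^2-(p_i^*-\tilde p_i)^2\big].$$
In particular, $\rho_1\le4\bar bP^2$. Now fix $i=n+1\ge2$, and put
$$\beta=b-\hat b_i,\qquad u=\hat\theta_i-\theta .$$
The pair $(\beta,u)$ is independent of $x_i$, and $\|u\|_1\le2R$.

**Step 1: From regret to estimation error.** In a narrow period, $(p_i-\tilde p_i)^2\le4\delta_i^2$. In a wide period,
$$|p_{g,i}-\tilde p_i|\le\max\{|g_i-\tilde p_i|,\delta_i\}.$$
Indeed, if the projection raises the price, then $g_i\le p_{g,i}=\underline p_i+\delta_i\le\tilde p_i+\delta_i$, and the case where it lowers the price is symmetric. Averaging over $s_i$ adds $\delta_i^2$ to the squared distance. Combining the two kinds of period,
$$\mathrm E[(p_i-\tilde p_i)^2]\le\mathrm E[(g_i-\tilde p_i)^2]+4\delta_i^2 .$$

By (1), $p_i^*-\tilde p_i$ is orthogonal to every affine function $h$ of $x_i$, so
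$$\mathrm E[(h-\tilde p_i)^2]=\mathrm E[(h-p_i^*)^2]+\mathrm E[(p_i^*-\tilde p_i)^2]. \tag{4}$$
Taking $h=0$ shows that $p_i^*$ and $p_i^*-\tilde p_i$ have second moments at most $P^2$. Taking $h=g_i$, conditionally on $(\beta,u)$, gives $\rho_i\le\bar b\,\mathrm E[(g_i-p_i^*)^2]+4\bar b\delta_i^2$. The definitions of the two prices give
$$2\hat b_i\,(g_i-p_i^*)=2\beta p_i^*-u^Tz_i .$$
Squaring and using $|\hat b_i|\ge\underline b$, we obtain
$$\rho_i\le\frac{\bar b}{2\underline b^2}\,\mathrm E\big[4P^2\beta^2+u^TMu\big]+4\bar b\delta_i^2. \tag{5}$$

**Step 2: The feature coefficients.** Define
$$\nu_j=f(x_j)-\theta^Tz_j+\epsilon_j,\qquad \xi=\frac1n\sum_{j\le n}\nu_jz_j,\qquad \hat M=\frac1n\sum_{j\le n}z_jz_j^T .$$
In the regression defining $\hat\theta_i$, the residuals of $\theta$ are $\beta p_j+\nu_j$. Those of $\hat\theta_i$ are $\beta p_j+\nu_j-u^Tz_j$, and their sum of squares is no larger. Expanding this comparison and using $2st\le s^2/2+2t^2$ gives
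$$u^T\hat Mu\le\frac2n\sum_{j\le n}(u^Tz_j)(\beta p_j+\nu_j)\le\tfrac12u^T\hat Mu+2P^2\beta^2+2u^T\xi .$$
Hence $u^T\hat Mu\le4P^2\beta^2+4u^T\xi$. Since $\|u\|_1\le2R$, on every sample path we have
$$u^TMu\le4P^2\beta^2+8R\,\|\xi\|_\infty+4R^2\,\|M-\hat M\|_\infty. \tag{6}$$

By (1) and $\mathrm E[\epsilon_j\mid x_j]=0$, each entry of $\xi$ is an average of $n$ independent centered variables. Their second moments are at most $L^2$, because $\nu_j=2b(p_j^*-\tilde p_j)+\epsilon_j$. Each entry of $M-\hat M$ is also such an average, with second moments at most $1$. Bounding the largest squared entry by the sum of all squared entries yields
$$\mathrm E\|\xi\|_\infty\le\frac{L\sqrt{m+1}}{\sqrt n},\qquad \mathrm E\|M-\hat M\|_\infty\le\frac{m+1}{\sqrt n}. \tag{7}$$

**Step 3: The price coefficient.** Put
$$S=\sum_{j\le n}\Delta p_j^2,\qquad Z=\sum_{j\le n}\Delta p_j\,\big(bp_{g,j}+f(x_j)+\epsilon_j\big). \tag{8}$$
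If $S>0$, then $\hat b_i=\mathrm{Proj}(b+Z/S,B)$, and so $|\beta|\le|Z|/S$.

The $j$th term of $Z$ is the fresh sign $s_j$ times a quantity that does not depend on $s_j$, so the terms are orthogonal. Also $|bp_{g,j}+f(x_j)|=|b|\,|p_{g,j}-2\tilde p_j|\le3\bar bP$. Therefore $\mathrm E[Z^2]\le L^2\sum_{j\le n}\delta_j^2\le2L^2\sqrt n$.

If $W_n\ge\kappa n$, then $S\ge W_n\delta_n^2\ge\kappa\sqrt n$. Otherwise we use $|\beta|\le\bar b$. Thus
$$\mathrm E[\beta^2]\le\frac{2L^2}{\kappa^2\sqrt n}+\bar b^2\Pr(W_n<\kappa n). \tag{9}$$

**Step 4: Summation.** Substitute (6), (7) and (9) into (5), and sum over $n<N$:
$$\begin{aligned}\mathrm{Regret}(N)\le{}&4\bar bP^2+8\bar b\sqrt N+\frac{\bar b}{\underline b^2}\left(\frac{16P^2L^2}{\kappa^2}+8RL\sqrt{m+1}+4R^2(m+1)\right)\sqrt N\\&+\frac{4\bar b^3P^2}{\underline b^2}\sum_{n<N}\Pr(W_n<\kappa n).\end{aligned} \tag{10}$$
This proves the first claim. If every period is wide, then $W_n=n$, and $\kappa=1$ gives the second. □

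**Dependence on constant factors** Suppose every period is wide. The first period then forces $P\ge1$, and (10) becomes
$$O\left(\frac{\bar b}{\underline b^2}\Big(p_{\max}^2(\sigma^2+\bar b^2p_{\max}^2)+(\bar a+\bar c)^2(m+1)\Big)\sqrt N\right)$$
with an absolute constant. Up to an absolute factor, this is no larger than the explicit bound at the end of [NSW16, Appendix A.3].

**Dependence on the dimension** One quoted inequality sharpens the result further. Independent centered vectors $X_j\in\mathbb R^d$ with finite second moments satisfy
$$\mathrm E\Big\|\sum_jX_j\Big\|_\infty^2\le8\log(2d)\sum_j\mathrm E\|X_j\|_\infty^2$$
[DGVW10, Corollary 3.5 in the arXiv version]. Apply this to $\nu_jz_j$ and to $z_jz_j^T-M$ in place of (7). Theorem 1 then holds with $\sqrt{\log(m+2)}$ in place of $m$, for another constant $K$ depending on the same parameters.

### A.2 Proof of Corollary 2

*Proof.* A period $i$ of width at least $w$ can be narrow only if $i<16/w^4$.

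(a) We have $W_n\ge n-16/w^4$, so $W_n<n/2$ forces $n<32/w^4$. Apply Theorem 1 with $\kappa=1/2$.

(b) If the width is zero almost surely, then $p_i=\tilde p_i$ and the regret is at most zero. Otherwise choose $w>0$ with $q=\Pr(\bar p_i-\underline p_i\ge w)>0$. Then $W_n\ge Y_n-16/w^4$, where $Y_n$ is binomial with parameters $n$ and $q$. For $n\ge64/(qw^4)$, Chebyshev's inequality gives
$$\Pr(W_n<qn/2)\le\Pr(Y_n<3qn/4)\le\frac{16}{qn}.$$
With $\kappa=q/2$, the sum in Theorem 1 is therefore $O(1+\log N)$. □

### A.3 Proofs of Propositions 1 and 2

Both instances have $m=0$, $f\equiv8$, $b=-1$, $B=[-2,-1]$, $\bar a=p_{\max}=8$ and $\sigma=1$. Then $\lambda_{\min}(M)=1$, $p_i^*=\tilde p_i=4$ and $\rho_i=\mathrm E[(p_i-4)^2]\ge0$.

*Proof of Proposition 1.* Let $I_j$ be Bernoulli with mean $j^{-1/3}$ and let $G_j$ be standard normal, all independent. The range is $[0,8]$ if $I_j=1$ and $\{4\}$ otherwise. Put $\epsilon_j=j^{1/6}I_jG_j$. Then $\mathrm E[\epsilon_j^2]=1$ and $\mathrm E[p_j\epsilon_j]=0$, so (2) and (3) agree.

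Split $Z$ in (8) as $Z'+Z''$, where $Z'=\sum_{j\le n}\Delta p_j\epsilon_j$ and $Z''=\sum_{j\le n}\Delta p_j(8-p_{g,j})$. We have
$$\mathrm E[S]=\sum_{j\le n}j^{-5/6}\le6n^{1/6},\qquad \mathrm E[(Z'')^2]\le64\,\mathrm E[S],$$
the latter by orthogonality. Hence $n^{-1/4}(Z''+S)\to0$ in probability.

Given the indicators and the signs, $Z'$ is centered normal with variance $T=\sum_{j\le n}I_jj^{-1/6}$. Here $\mathrm E[T]=\sum_{j\le n}j^{-1/2}\sim2\sqrt n$ and $\mathrm{Var}(T)\le\sum_{j\le n}j^{-2/3}\le3n^{1/3}$, so $T/\sqrt n\to2$ in probability. It follows that $n^{-1/4}(Z+S)$ converges in law to a centered normal variable of variance $2$. In particular, $\Pr(Z+S<0)\to1/2$.

On the event $Z+S<0$ we have $S>0$ and $b+Z/S<-2$. Thus $\hat b_{n+1}=-2$ and $g_{n+1}\le\bar a/4=2$. If the independent event $I_{n+1}=1$ also occurs, then $p_{n+1}\le3$. Therefore $\rho_{n+1}\ge(1/2-o(1))(n+1)^{-1/3}$, and summing proves the claim. □

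*Proof of Proposition 2.* Let the $\epsilon_i$ be independent uniform signs. The range is $[4,6]$ if $\epsilon_i=-1$ and $[2,4]$ if $\epsilon_i=1$. Every period is wide, and the projection forces $(p_{g,i}-4)\epsilon_i\le-\delta_i$. Since $\mathrm E[\epsilon_i]=\mathrm E[\Delta p_i\epsilon_i]=0$, we get $\mathrm E[p_i\epsilon_i]\le-\delta_i$. Hence (3) is at least $\sum_{i\le N}i^{-1/4}\ge N^{3/4}$. □

## References

[BSW22] Jinzhi Bu, David Simchi-Levi, and Chonghuan Wang. Context-based dynamic pricing with partially linear demand model. *Advances in Neural Information Processing Systems*, 35, 2022.

[CDFW24] Jinhang Chai, Yaqi Duan, Jianqing Fan, and Kaizheng Wang. Localized exploration in contextual dynamic pricing achieves dimension-free regret. *arXiv preprint arXiv:2412.19252*, 2024.

[Cha13] Sourav Chatterjee. Assumptionless consistency of the Lasso. *arXiv preprint arXiv:1303.5817*, 2013.

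[DGVW10] Lutz Dümbgen, Sara A. van de Geer, Mark C. Veraar, and Jon A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010. arXiv:0807.2245.

[GR04] Eitan Greenshtein and Ya'acov Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

[KZ14] N. Bora Keskin and Assaf Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

[NSW16] Mila Nambiar, David Simchi-Levi, and He Wang. Dynamic learning and price optimization with endogeneity effect. Manuscript, November 9, 2016.

[NSW19] Mila Nambiar, David Simchi-Levi, and He Wang. Dynamic learning and pricing with model misspecification. *Management Science*, 65(11):4980–5000, 2019.

[WTL21] Hanzhao Wang, Kalyan Talluri, and Xiaocheng Li. On dynamic pricing with covariates. *arXiv preprint arXiv:2112.13254*, 2021.

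[WZ20] Neil Walton and Yuqing Zhang. Perturbed pricing. *arXiv preprint arXiv:2010.12300*, 2020.
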